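# Subfamilies on which the likelihood ratio bound for the error probability is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ distributions whose pairwise likelihood ratios have infima in a fixed interval $[\alpha,\beta]$, $0<\alpha<\beta<1$, and put $\lambda=\log\frac{1-\alpha}{1-\beta}$. In the worst case, the largest subfamily on which Rukhin's error bound applies to the uniform prior and cannot be improved has $(2/\lambda+o(1))\log\log m$ members. For subfamilies whose matrix of infima is the inverse of an M-matrix, the corresponding number is $(1/\lambda+o(1))\log\log m$.

*Key words and phrases.* Error probability, bounded likelihood ratios, inverse M-matrix, Ramsey theory.

## 1. Introduction

Suppose that an observation has one of the positive densities $p_1,\dots,p_m$, with prior probabilities $w=(w_1,\dots,w_m)^{\mathrm T}$, and let $\rho$ be the error probability of the Bayes classification rule. Let $b_{ik}$ be the largest constant such that $p_i\ge b_{ik}p_k$ almost everywhere. Put $B=(b_{ik})$ and $e=(1,\dots,1)^{\mathrm T}$. Rukhin [12] proved that, for nonsingular $B$, the condition

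$$(B^{\mathrm T})^{-1}w\ge0 \tag{1.1}$$

implies

$$\rho\ge 1-\langle B^{-1}e,w\rangle. \tag{1.2}$$

He showed that (1.2) is sharp for two distributions. The same inequality, with a condition for equality, later appeared in the theory of differential privacy [3].

Proposition 2.1 of [12] also asserts that $B^{-1}$ always exists and is an M-matrix. This is true for $m\le3$, but the inequalities $b_{ij}b_{jk}\le b_{ik}$ on which it rests are known to be insufficient for larger $m$ [8, 13]. For instance, take the four laws of two independent Bernoulli trials, each with success probability $1/3$ or $2/3$. Then $B$ is the Kronecker square of $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, and $B^{-1}$ has an off-diagonal element $4/9$. Sufficient conditions are known for matrices with nearly constant off-diagonal elements [13] and for generalized ultrametric matrices [10, 11].

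We determine how large a part of a family must obey these two statements. Assume that

$$\alpha\le b_{ik}\le\beta\quad(i\ne k),\qquad 0<\alpha<\beta<1. \tag{1.3}$$

The lower bound says that all likelihood ratios lie in $[\alpha,1/\alpha]$. The upper bound holds, for example, when all total variation distances are at least $1-\beta$.

The matrix of a subfamily $T$ is the principal submatrix $B_T$. Call $T$ *exact* if $B_T$ is nonsingular, the uniform prior on $T$ satisfies (1.1), and the resulting bound (1.2) is the infimum of the Bayes error over all families with matrix $B_T$. Thus a subfamily is exact when Rukhin's bound applies to it and no better bound in terms of $B_T$ exists.

Put $\lambda=\log\frac{1-\alpha}{1-\beta}$. In §3 it is shown that every family satisfying (1.3) has an exact subfamily of about $(2/\lambda)\log\log m$ members. It also has a subfamily of about $(1/\lambda)\log\log m$ members for which $B_T^{-1}$ is an M-matrix. A single example shows that both constants are best possible.

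The closest results of this type concern nearly Hilbertian subsets of finite metric spaces, where the answer has order $\log m$ [1, 2]. I know of no earlier estimate of the two quantities studied here. The example borrows its indexing from the Erdős–Hajnal stepping-up construction (see [6]). The lower bounds use selection arguments of Erdős and Szekeres [4] and dependent random choice [5]. The necessary matrix estimates are in §2.

## 2. Joins and inverse M-matrices

An *inverse M-matrix* is a nonsingular nonnegative matrix whose inverse has no positive off-diagonal element. We use the following standard facts [7]. If $C$ is an inverse M-matrix, so are its principal submatrices and their Schur complements. In particular these complements are nonnegative. By block inversion it follows that, for complementary index sets $S,S'$,

$$C_S^{-1}C_{S,S'}\ge0,\qquad C_{S',S}C_S^{-1}\ge0. \tag{2.1}$$

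Call a matrix $C$ with positive elements *balanced* if it is nonsingular and all coordinates of $C^{-1}e$ and $(C^{\mathrm T})^{-1}e$ are positive. In this case put $\tau(C)=1/\langle C^{-1}e,e\rangle$. The *weights* of $C$ are the coordinates of the two probability vectors $\tau(C)C^{-1}e$ and $\tau(C)(C^{\mathrm T})^{-1}e$. Note that $\tau(C)$ is a weighted average of the elements of any row of $C$.

**Proposition 2.1.** *Let $C$ have unit diagonal and off-diagonal elements in $(0,1)$, and let $c_{ij}c_{jk}\le c_{ik}$ for all $i,j,k$. Then $C$ is the matrix of a family on a finite sample space. If $C$ is balanced, a family with this matrix is exact. Conversely, if such a family is exact and $(C^{\mathrm T})^{-1}e>0$, then $C^{-1}e\ge0$.*

*Proof.* Let $r$ be the order of $C$. Put $p_i(j)=\varepsilon c_{ij}$ for $j=1,\dots,r$, and give the remaining mass to the point $0$. Then $p_i(j)/p_k(j)\ge c_{ik}$, with equality at $j=k$. Also $p_i(0)/p_k(0)\to1$ as $\varepsilon\to0$. Hence this family has matrix $C$ for small $\varepsilon$.

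For any family with matrix $C$ and any rule $\delta$, the numbers $z_k=P_k(\delta=k)$ satisfy
$$(Cz)_i\le\sum_kP_i(\delta=k)=1.$$
If $C$ is nonsingular, the error of $\delta$ minus the bound (1.2) equals

$$\langle (C^{\mathrm T})^{-1}w,\;e-Cz\rangle. \tag{2.2}$$

This is Rukhin's proof of (1.2).

If $C$ is balanced, put $z=C^{-1}e$ and $p_i(j)=c_{ij}z_j$, as in [3]. These are probability distributions with matrix $C$, and the rule $\delta(j)=j$ makes (2.2) vanish.

Finally, if $(C^{\mathrm T})^{-1}w>0$ and (2.2) can be made arbitrarily small, then $e$ is a limit of vectors $Cz$ with $z\ge0$. Hence $C^{-1}e\ge0$. □

Let $J$ denote a matrix of ones of any shape. A *join* of square matrices $C_1,C_2$ with positive elements is a matrix

$$C=\begin{pmatrix}C_1&aJ\\a'J&C_2\end{pmatrix},\qquad a,a'>0.$$

Its *height* is $u=\max(a,a')$ and its *base* is $l=\min(a,a')$. We write $\tau_i=\tau(C_i)$. Joins underlie the generalized ultrametric matrices of [10, 11], and for symmetric matrices (2.3) below is a gluing formula for magnitude [9].

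**Proposition 2.2.** (i) *If $C_1,C_2$ are balanced and $\tau_1,\tau_2>u$, then $C$ is balanced, and $\tau=\tau(C)$ satisfies*

$$\tau-u=\frac{(\tau_1-u)(\tau_2-u)}{\tau_1+\tau_2-u-l},\qquad
\frac{\tau-u}{\tau-l}=\frac{\tau_1-u}{\tau_1-l}\cdot\frac{\tau_2-u}{\tau_2-l}. \tag{2.3}$$

*If moreover $u+\theta\le\tau_1,\tau_2\le1$, then each weight of $C$ is at least $\theta/2$ times the corresponding weight of $C_1$ or $C_2$, and $|\det C|\ge\theta\,|\det C_1\det C_2|$.*

(ii) *If $C$ is balanced and $C_1,C_2$ are nonsingular, then $C_1,C_2$ are balanced, and either $\tau_1,\tau_2>u$ or $\tau_1,\tau_2<l$.*

(iii) *If $C_1$ is balanced and $\sigma<\tau_1$, then the Schur complement of the first block in $C-\sigma J$ is $C_2-\sigma'J$, where*

$$l-\sigma'=(l-\sigma)\frac{\tau_1-u}{\tau_1-\sigma}. \tag{2.4}$$

*Proof.* Suppose that $C_1,C_2$ are balanced. Put $z_i=\tau_iC_i^{-1}e$ and $\Delta=\tau_1\tau_2-ul$. Then
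$$\det C=\det C_1\det C_2\cdot\frac{\Delta}{\tau_1\tau_2},$$
and for $\Delta\ne0$ direct multiplication gives

$$C^{-1}e=\frac1\Delta\begin{pmatrix}(\tau_2-a)z_1\\(\tau_1-a')z_2\end{pmatrix}. \tag{2.5}$$

The analogous formula for $C^{\mathrm T}$ has $a$ and $a'$ interchanged. In case (i) it follows that $C$ is balanced and $\tau=\Delta/(\tau_1+\tau_2-u-l)$. This gives (2.3) and the estimate of the weights. The determinant estimate follows from $\Delta/(\tau_1\tau_2)\ge1-u/\tau_1\ge\theta$.

In case (ii), $C_i$ maps the corresponding part of the positive vector $C^{-1}e$ to a constant vector, which must be positive. The same holds for the transposes, so $C_i$ is balanced. By (2.5) and its analogue, the four numbers $\tau_i-a$, $\tau_i-a'$ all have the sign of $\Delta$.

In case (iii), $C_1-\sigma J$ is nonsingular and $(C_1-\sigma J)^{-1}e=z_1/(\tau_1-\sigma)$. Thus $\sigma'=\sigma+(u-\sigma)(l-\sigma)/(\tau_1-\sigma)$, which is (2.4). □

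A *comb* of order $r$ is a matrix with unit diagonal such that $c_{st}=a_s$ and $c_{ts}=a_s'$ whenever $s<t$. It is built by $r-1$ joins, with heights $u_s=\max(a_s,a_s')$ and bases $l_s=\min(a_s,a'_s)$. The next proposition measures how much these two sequences may decrease.

From now on, implied constants and the meaning of "large" depend only on $\alpha,\beta$. For a large integer $k$ put

$$\kappa=\frac{1-\beta}{1-\alpha+1/k}-\frac1k,\qquad \varepsilon_j=\frac{\kappa^j}{k},\qquad \varepsilon=\frac{\varepsilon_k}{k}.$$

Then $0<\kappa<1$ and $\kappa^{-k}=O(\exp(\lambda k))$.

**Proposition 2.3.** *Let $k$ be large, and let $C$ have off-diagonal elements in $[\alpha,\beta]$. Suppose that $C$ is one of the following:*

(a) *a comb of order $k$ with $u_s-u_{s+1}\le\varepsilon_{k-s}/k$ and $l_s-l_{s+1}\le\varepsilon_s/k$ for $1\le s\le k-2$;*

(b) *a comb of order $2k$ with nondecreasing heights;*

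(c) *a join, of height $u$, of two combs of order $k$, in each of which the heights differ by at most $\varepsilon$ and are at least $u-\varepsilon$.*

*Then every matrix whose elements differ from those of $C$ by at most $\exp(-k^3)$ is balanced. In case* (a) *it is also an inverse M-matrix.*

*Proof.* First consider any comb of order $r\le2k$ with $u_s-u_{s+1}\le\varepsilon_{r-s}/k$ for $1\le s\le r-2$. This covers all combs in the statement. The function

$$F_s(x)=\frac{(1-u_s)x}{1-l_s+x}$$

increases for $x\ge0$. Since $\varepsilon_j\le1/k$,

$$F_s(x)\ge\varepsilon_{j+1}+\varepsilon_j/k\qquad\text{if }x\ge\varepsilon_j. \tag{2.6}$$

Let $K_s$ be the submatrix on $\{s,\dots,r\}$. We claim that $K_{s+1}$ is balanced and

$$\tau(K_{s+1})-u_s\ge\varepsilon_{r-s},\qquad 1\le s\le r-1.$$

For $s=r-1$ this holds because $1-\beta\ge\varepsilon_1$. If it holds for $s$, then $K_s$ is balanced by Proposition 2.2(i), and

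$$\tau(K_s)-u_s=F_s\bigl(\tau(K_{s+1})-u_s\bigr)\ge\varepsilon_{r-s+1}+\varepsilon_{r-s}/k.$$

For $s>1$, subtracting $u_{s-1}-u_s$ gives the claim for $s-1$. At $s=1$ we find that the whole comb is balanced and $\tau(K_1)\ge u_1+\varepsilon_r$.

Put $\theta=\varepsilon_{2k}/2$. In all three cases $C$ is therefore built from matrices of order one by fewer than $2k$ joins, in each of which $\tau_1,\tau_2$ exceed the height by at least $\theta$. For the last join in (c), use $\varepsilon_k-\varepsilon\ge\theta$. By Proposition 2.2(i), $|\det C|$ and all weights of $C$ are at least $(\theta/2)^{2k}=\exp(-O(k^2))$. Since $\tau(C)\le1$, the same lower bound holds for the coordinates of $C^{-1}e$ and $(C^{\mathrm T})^{-1}e$.

The cofactors of $C$ are at most $(2k)!$ in absolute value, so $\|C^{-1}\|\le\exp(O(k^2))$. The permitted perturbation thus leaves $C$ nonsingular and changes its inverse by at most $\exp(-k^3+O(k^2))$ in norm. Hence the perturbed matrix is balanced.

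In case (a), eliminate the indices $1,2,\dots$ in turn. By (2.4), eliminating the first $s-1$ indices leaves $K_s-\sigma_sJ$, where $\sigma_1=0$ and

$$l_{s+1}-\sigma_{s+1}=F_s(l_s-\sigma_s)-(l_s-l_{s+1}).$$

Since $l_1\ge\alpha\ge\varepsilon_1$, (2.6) gives $l_s-\sigma_s\ge\varepsilon_s$ for $s\le k-1$. Also $\sigma_s\ge0$, because $F_s(x)\le x$.

The inverse of $K_s-\sigma_sJ$ is the submatrix of $C^{-1}$ on $\{s,\dots,k\}$. Write $\tau=\tau(K_{s+1})$. By block inversion, each off-diagonal element in its first row or column has the form

$$-\frac{(a-\sigma_s)z}{(\tau-\sigma_s)D},\qquad
D=1-\sigma_s-\frac{(u_s-\sigma_s)(l_s-\sigma_s)}{\tau-\sigma_s}\in(0,1],$$

where $a\in\{u_s,l_s\}$ and $z$ is a weight of $K_{s+1}$. So every off-diagonal element of $C^{-1}$ is at most $-\theta(\theta/2)^k$, and it remains negative after the perturbation. □

## 3. Main result

Let $f(m)$ be the largest integer such that every family of $m$ distributions satisfying (1.3) has a subfamily $T$ of at least $f(m)$ members for which $B_T$ is an inverse M-matrix. Define $g(m)$ in the same way for exact subfamilies.

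**Theorem 3.1.** *Fix $0<\alpha<\beta<1$ and put $\lambda=\log\frac{1-\alpha}{1-\beta}$. As $m\to\infty$,*

$$f(m)=\frac{\log\log m}{\lambda}+O(\log\log\log m),\qquad
g(m)=\frac{2\log\log m}{\lambda}+O(\log\log\log m).$$

The upper bounds come from the following example.

**Theorem 3.2.** *Let $n\ge1$, $0<\eta\le\alpha(1-\beta)$ and $2\eta<\beta-\alpha$. Put*

$$Q=\frac{1-\beta+\eta}{1-\alpha},\qquad t=\frac{\log(n/\eta)}{\log(1/Q)}.$$

*For all but finitely many such $\eta$ there is a family of $2^n$ distributions satisfying* (1.3) *in which $|T|\le2\lfloor t\rfloor$ for every exact subfamily $T$, and $|T|\le t+2$ whenever $B_T$ is an inverse M-matrix.*

*Proof.* Order the words of $\{0,1\}^n$ lexicographically and put $h=\eta/n$. Since $h<Q<1$, we have $t>1$. Let $b_{xx}=1$. If $x<y$ first differ in position $d$, put

$$b_{xy}=u_d=\beta-dh,\qquad b_{yx}=l_d=\alpha+\eta-dh.$$

The elements above the diagonal lie in $[\beta-\eta,\beta]$, and those below it lie in $[\alpha,\alpha+\eta]$.

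Let $x,y,z$ be distinct. If $x<z$, then $b_{xy}b_{yz}\le\beta^2\le\beta-\eta\le b_{xz}$. If $x>z$, one of the two factors lies below the diagonal, so $b_{xy}b_{yz}\le(\alpha+\eta)\beta\le\alpha\le b_{xz}$. By Proposition 2.1, $B$ is the matrix of a family satisfying (1.3).

At $\eta=0$ every $B_T$ is balanced, by repeated use of Proposition 2.2(i). Hence $\det B_T$ and the row and column sums of the adjugate of $B_T$ are nonzero polynomials in $\eta$. Exclude their roots, for all $T$. Then every $B_T$ is nonsingular, and no coordinate of $B_T^{-1}e$ or $(B_T^{\mathrm T})^{-1}e$ vanishes.

For a set $S$ of at least two words, let $d(S)$ be the first position in which they do not all agree. The digit in this position splits $S$ into two *parts*. The matrix $B_S$ is the join of their matrices, with height $u_{d(S)}$ and base $l_{d(S)}$. A part $S'$ with at least two words has $d(S')>d(S)$. For a single word put $d(S)=n$.

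If $B_S$ is balanced, then $\tau(B_S)$ is an average of its first row, so

$$\tau(B_S)\ge\beta-\eta>l_d\qquad\text{for all }d. \tag{3.1}$$

Thus the second alternative in Proposition 2.2(ii) never occurs.

Put $\gamma=u_d-l_d=\beta-\alpha-\eta$ and $\varphi(x)=x/(x+\gamma)$. We claim that, if $B_S$ is balanced, $d\le d(S)$ and $\tau(B_S)>u_d$, then

$$\varphi\bigl(\tau(B_S)-u_d\bigr)\le Q^{|S|}. \tag{3.2}$$

For a single word the left side is at most $\varphi(1-\beta+\eta)=Q$. For larger $S$ it suffices, by monotonicity, to take $d=d(S)$. Both parts are balanced with $\tau>u_d$, by Proposition 2.2(ii). The second identity in (2.3) now gives (3.2) by induction.

Let $T$ be exact, with $|T|\ge2$. By Proposition 2.1 and the choice of $\eta$, the matrix $B_T$ is balanced. If a part $S$ of $T$ has at least two words, then $\tau(B_S)>u_{d(T)}\ge u_{d(S)}+h$. Hence (3.2) yields
$$h\le\varphi(h)\le Q^{|S|},$$
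so $|S|\le t$. This also holds for a part with one word, and the first assertion follows.

Now let $B_T$ be an inverse M-matrix, with $|T|\ge3$. Choose $T=S_1\supset S_2\supset\dots\supset S_r$ so that $S_{j+1}$ is a part of $S_j$ and $|S_r|=2$. Put $d_j=d(S_j)$, and let $R_j=S_j\setminus S_{j+1}$ be the other part. By (2.1), applied to $B_{S_j}$, and the choice of $\eta$, the matrix $B_{R_j}$ is balanced. Write $\tau_j=\tau(B_{R_j})$.

Eliminate $R_1,R_2,\dots$ in turn. Suppose that the matrix left on $S_j$ is $B_{S_j}-\sigma_jJ$, as it is for $j=1$ with $\sigma_1=0$. This matrix is nonnegative, so $v_j=l_{d_j}-\sigma_j\ge0$. For $j<r$, (3.1) gives $\sigma_j<\tau_j$. By Proposition 2.2(iii), the next matrix has the same form, and

$$h+v_{j+1}\le l_{d_j}-\sigma_{j+1}=v_j\,\frac{\tau_j-u_{d_j}}{\tau_j-\sigma_j}.$$

The left side is positive, so $\tau_j>u_{d_j}$. Since $\sigma_j\le l_{d_j}$, inequality (3.2) gives $h+v_{j+1}\le v_jQ^{|R_j|}$. Iterating, we obtain
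$$h\le v_1Q^{|T|-2}\le Q^{|T|-2},$$
which is the second assertion. □

The lower bounds hold for arbitrary matrices with elements in the given range.

**Theorem 3.3.** *Let $k$ be large and $\log m\ge k^{12}\exp(\lambda k)$. Every matrix $B$ of order $m$ with unit diagonal that satisfies* (1.3) *has*

(i) *a balanced principal submatrix of order $k$ which is an inverse M-matrix;*

(ii) *a balanced principal submatrix of order $2k$.*

*Proof.* Round the off-diagonal elements of $B$ down to the grid $\alpha+\exp(-k^3)\mathbb Z$, obtaining $\tilde B$. It suffices to find in $\tilde B$, after reordering indices, the matrices of Proposition 2.3.

The *color* of an ordered pair $(x,y)$ of distinct indices is $(\tilde b_{xy},\tilde b_{yx})$, and its *height* is the larger of these two numbers. Let $M=\exp(O(k^3))$ be the number of possible colors. We shall use the following fact:

$$\text{any }(2M)^n\text{ indices contain a comb of order }n+1. \tag{3.3}$$

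Indeed, choose an index, keep a largest set of other indices joined to it in one color, and repeat $n$ times.

*Proof of* (i). For each $j=1,\dots,k-2$, partition the square $[\alpha,\beta]^2$ of pairs (height, base) into rectangles with sides at most $\varepsilon_{k-j}/k$ and $\varepsilon_j/k$, respectively. The shapes depend on $j$, but each partition needs at most $W=4k^4\kappa^{-k}$ rectangles.

Put $n=\lceil kW\rceil$. Since $n\log(2M)=O(k^8\exp(\lambda k))$, (3.3) provides a comb of order $n+1$. Let $u_s,l_s$ be its heights and bases.

Put $I_1=\{1,\dots,n\}$. Let $I_{j+1}$ consist of those $s\in I_j$ for which some smaller $s'\in I_j$ has $(u_{s'},l_{s'})$ in the same rectangle of the $j$th partition as $(u_s,l_s)$. At most one index is lost for each rectangle, so $|I_{j+1}|\ge|I_j|-W$. Hence $I_{k-1}$ is nonempty.

Tracing back from an element of $I_{k-1}$, we find $s_1<\dots<s_{k-1}$ such that $s_j$ and $s_{j+1}$ share a rectangle of the $j$th partition. Together with the index $n+1$ they form a comb of type (a) in Proposition 2.3.

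*Proof of* (ii). We may assume that there is no comb of type (b). We construct a matrix of type (c) in three steps.

*Step 1: confining the heights to a few short intervals.* Put $\zeta=\exp(-k^8)$. We build a sequence of indices and a remaining set $Y$. Each member of the sequence is joined in a single color to all later members and to all of $Y$, and we record the height of this color. Initially the sequence is empty and $Y$ contains all indices.

For $1\le j\le2k-1$, let $c_j$ be the least last term of a nondecreasing subsequence of length $j$ among the recorded heights. Put $c_j=1$ if there is no such subsequence. Then $c_1\le\dots\le c_{2k-1}$. While $Y$ is nonempty, $c_{2k-1}=1$, since otherwise there would be a comb of type (b).

Call a pair *exceptional* if its height lies in none of the intervals $[c_j-\varepsilon,c_j]$. Suppose that some $x\in Y$ forms exceptional pairs with at least $\zeta|Y|$ members of $Y$. Append $x$ to the sequence, and replace $Y$ by at least $\zeta|Y|/M$ of these members that are joined to $x$ in one color.

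If this color has height $u$, the first $c_j$ exceeding $u$ drops to $u$, hence by more than $\varepsilon$. No $c_i$ increases. The operation can therefore be performed at most $2k/\varepsilon$ times. Since

$$\frac{2k}{\varepsilon}\log\frac M\zeta+\log\frac1\zeta=O(k^{11}\exp(\lambda k)),$$

we have $|Y|\ge1/\zeta$ throughout.

When the process stops, the graph of exceptional pairs on $Y$ has degrees below $\zeta|Y|$. Greedy selection gives a set $X\subset Y$ with no exceptional pairs and $|X|\ge1/(2\zeta)$. For a pair in $X$, define its *class* as the least $j$ such that $[c_j-\varepsilon,c_j]$ contains its height. There are fewer than $2k$ classes.

*Step 2: choosing the color of the join.* Put

$$N=(2M)^{2k^2},\qquad \nu=\frac1{8kN^2},\qquad \xi=\frac\nu M,\qquad \omega=\frac18\Bigl(\frac\xi N\Bigr)^k.$$

By (3.3) and the pigeonhole principle, any $N$ members of $X$ contain a comb of order $k$ all of whose pairs have the same class. Also $\log(1/\omega)=O(k^6)$, so $\omega^{2k}|X|\ge4N^2$.

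For $U\subset X$ with $|U|\ge2$, let $j(U)$ be the least class containing at least $\nu|U|^2$ ordered pairs from $U$. Such a class exists because there are fewer than $2k$ classes. Starting from $X$, pass to a subset of relative size at least $\omega$ whenever this lowers $j$. After at most $2k-2$ steps we reach a set $V$ such that

$$j(U)\ge j_0:=j(V)\qquad\text{whenever }U\subset V,\ |U|\ge\omega|V|. \tag{3.4}$$

Every such $U$ has at least $4N^2$ members. Sample $N$ of them independently and uniformly. A repetition has probability at most $1/4$, and a pair of class below $j_0$ has probability at most $2k\nu N^2=1/4$. Consequently,

$$\text{with probability at least }\tfrac12\text{ the sample contains a comb of order }k\text{ of a single class}\ge j_0. \tag{3.5}$$

Fix a color $\chi$ of class $j_0$ that occurs on at least $\xi|V|^2$ ordered pairs from $V$.

*Step 3: finding the two combs.* Call $(x_1,\dots,x_k)\in V^k$ *poor* if there are fewer than $\omega|V|$ indices $y\in V$ for which all pairs $(x_i,y)$ have color $\chi$.

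Choose $y\in V$ uniformly. Let $U$ be the set of $x\in V$ such that $(x,y)$ has color $\chi$, and let $Z$ be the number of poor tuples in $U^k$. By Jensen's inequality, $\mathbb E|U|^k\ge(\xi|V|)^k$. Also $\mathbb EZ\le\omega|V|^k$. Hence for some $y$,

$$|U|^k-4N^kZ\ge\tfrac12(\xi|V|)^k.$$

For this $y$ we have $|U|\ge\xi|V|/2\ge\omega|V|$ and $Z\le|U|^k/(4N^k)$.

A sample of $N$ members of $U$ has a poor tuple in $k$ distinct positions with probability at most $1/4$. By (3.5), there is therefore a comb $L\subset U$ of order $k$, of a single class at least $j_0$, which is not poor. At least $\omega|V|$ members of $V$ are joined to all of $L$ in color $\chi$. By (3.5) again, they contain a comb $R$ of order $k$ of a single class at least $j_0$.

The submatrix on $L\cup R$ is a join of these two combs, with height $u\le c_{j_0}$. Within each comb the heights differ by at most $\varepsilon$ and are at least $c_{j_0}-\varepsilon\ge u-\varepsilon$. This is a matrix of type (c). □

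*Proof of Theorem 3.1.* Let $k$ be the largest integer with $k^{12}\exp(\lambda k)\le\log m$. Then $k=\lambda^{-1}\log\log m-O(\log\log\log m)$. Theorem 3.3 and Proposition 2.1 give $f(m)\ge k$ and $g(m)\ge2k$.

For the upper bounds, apply Theorem 3.2 with $n=\lceil\log_2m\rceil$ and an admissible $\eta$ between $1/(2\log n)$ and $1/\log n$, and keep any $m$ members of the family. Then $\log(1/Q)=\lambda-O(1/\log n)$, so $t=\lambda^{-1}\log n+O(\log\log n)$. □

Bounded likelihood ratios alone do not force any growth. In Theorem 3.2 fix $n$ and $\alpha$, let $\beta\to1$, and take $\eta$ between $\alpha(1-\beta)/2$ and $\alpha(1-\beta)$. Then $t\to1$. Thus there are arbitrarily large families with all likelihood ratios in $[\alpha,1/\alpha]$ in which no subfamily of three or more members is exact, and none of four or more has an inverse M-matrix. These numbers cannot be lowered: every pair is exact by Propositions 2.1 and 2.2, and every triple has an inverse M-matrix [8, 13].

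The double logarithm is caused by the difference between $b_{ik}$ and $b_{ki}$. If $B$ is symmetric and satisfies (1.3), color pairs by intervals of length $c/k$, with $c$ a small constant. For $\log m$ at least a suitable multiple of $k^2\log k$, Ramsey's theorem gives a submatrix of order $k$ whose elements are within $c/k$ of those of $A=(1-b)I+bJ$, for some $b\in[\alpha,\beta]$. The matrix $A^{-1}$ has bounded absolute row sums and off-diagonal elements at most $-\alpha/k$. The coordinates of $A^{-1}e$ lie between $1/k$ and $1/(\alpha k)$. By the Neumann series, the perturbation changes each of these elements and coordinates by $O(c/k)$. So in the symmetric case both properties hold on a subfamily whose size is at least of order $(\log m/\log\log m)^{1/2}$.
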